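# Exact Second-Order Cone Reformulations under Strict Complementarity and Non-degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cone program is called regular if its primal and dual solutions are strictly complementary and non-degenerate. The question of which convex problems can be written exactly as regular second-order cone programs is studied. A semidefinite program with nonzero strictly complementary solutions of ranks $k$ and $l$ is reduced, given a sufficiently close approximate solution, to one second-order cone program with $k(k+1)l(l+1)/4$ cones. The reduction is exact and preserves regularity. For a replacement of the semidefinite cone that retains all nearby solution pairs, this number of cones is minimal and strict complementarity is necessary. Further, linear optimization over any compact convex semialgebraic set is shown to coincide with a regular second-order cone program near almost every objective. Finally, a convex body of dimension at least two has a second-order cone representation that is regular for all nonzero objectives if and only if its boundary is a positively curved Nash hypersurface. Allowing other symmetric cones adds no further bodies.

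**Keywords:** Second-order cone programming · Semidefinite programming · Strict complementarity · Non-degeneracy · Extended formulation

## 1 Introduction

Second-order cone programming (SOCP) lies between linear and semidefinite programming (SDP), and many convex problems can be brought to this form [1, 2]. Zhadan [3] proposed two dual Newton methods for SOCP. The equations they solve are defined on the whole dual feasible set when all dual feasible points are non-degenerate. The methods converge locally at a super-linear rate when the problem is *regular*, that is, when its solutions are strictly complementary and non-degenerate. The same conditions are basic in SDP [4]. They are properties of a formulation, so one may ask which convex problems have an SOCP formulation that satisfies them.

The known obstructions suggest that this class is narrow. Fawzi [5] proved that even the cone of $3\times3$ positive semidefinite matrices has no second-order cone representation; see also [6, 7]. The methods of [8, 9], which treat SDP by a sequence of SOCP problems, give approximations. Some convex semialgebraic sets do not even have a semidefinite representation [10]. On the positive side, Helton and Nie [11] obtained semidefinite representations under smoothness and positive curvature assumptions, and Scheiderer [12] obtained second-order cone representations for positively curved bodies with Nash boundary. These theorems assert that a representation exists, but not that it is regular. For polytopes, non-degenerate linear representations were studied in [13].

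We prove three results.

1. Near a nonzero strictly complementary pair, the semidefinite cone can be replaced exactly by an explicit system of Lorentz cones of polynomial size. We find the least possible number of cones. We also show that no replacement exists near a nonzero complementary pair that is not strictly complementary (Theorems 1 and 2).
2. Near almost every objective, linear optimization over an arbitrary compact convex semialgebraic set is a regular SOCP problem (Theorem 3). This includes sets with no semidefinite representation.
3. We characterize the convex bodies of dimension at least two that have one representation regular for all nonzero objectives. The answer is the same for SOCP and SDP (Theorem 4).

In the last two results all dual feasible points of the SOCP problem are non-degenerate, as is assumed in [3].

Several ideas come from earlier work. The first construction builds on the SOCP form of matrix-fractional functions [2]. The non-existence proof localizes the argument of [5–7]. Writing the gap of a supporting hyperplane as a positive definite form, and then separating variables, follows [11, 12]. The passage from a factorization to a representation follows [14]. What gives regularity are the additional span conditions in Lemma 3 and the construction in Lemma 4.

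Section 2 contains the definitions. Section 3 deals with SDP. In Sect. 4 non-degenerate SOCP problems are constructed from Nash manifolds, and in Sect. 5 the two representation theorems are derived.

Throughout, $I_s$ is the identity matrix of order $s$, and $\mathbb S^n$ is the space of symmetric matrices with the trace scalar product and the norm $\|\cdot\|_F$. Its positive semidefinite cone is $\mathbb S^n_+$. A semicolon denotes vertical concatenation. A *Nash manifold* is a real analytic submanifold of $\mathbb R^d$ that is also a semialgebraic set. A *convex body* is a compact convex set with nonempty interior.

## 2 The Linear Cone Programming Problem

Let $\mathcal K$ be a symmetric cone, that is, the cone of squares of a Euclidean Jordan algebra with product $\circ$. The main cases are $\mathbb S^n_+$ and products of Lorentz cones $\{[x^0;\bar x]:x^0\ge\|\bar x\|\}$. The half-line counts as a Lorentz cone, and $\mathbb S^2_+$ is identified with the three-dimensional one. Consider the problems

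$$\min\ \langle c,x\rangle,\qquad \mathcal Ax=b,\quad x\in\mathcal K,\tag{1}$$

$$\max\ \langle b,u\rangle,\qquad y=c-\mathcal A^Tu\in\mathcal K,\tag{2}$$

where $\mathcal A$ maps onto $\mathbb R^m$. Denote by $\mathcal F$ the set of feasible $u$.

Let $\mathbf L(x)$ be the symmetric operator $y\mapsto x\circ y$. For Lorentz cones it is the arrow matrix. We use the following standard facts [1, 15].

- The operator $\mathbf L(x)$ is positive semidefinite for $x\in\mathcal K$ and positive definite for $x\in\operatorname{int}\mathcal K$.
- For $x,y\in\mathcal K$, the equality $\langle x,y\rangle=0$ is equivalent to $x\circ y=0$. It implies that $\mathbf L(x)$ and $\mathbf L(y)$ commute.

Such a pair is called *complementary*. It is *strictly complementary* if in addition $x+y\in\operatorname{int}\mathcal K$. A feasible complementary pair solves (1) and (2). We also have

$$x\circ y=0,\quad x+y\in\mathcal K\quad\Longrightarrow\quad x,y\in\mathcal K.\tag{3}$$

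Indeed, $(x+y)^2=(x-y)^2$, so $x+y=|x-y|$. Thus $x$ and $y$ are the positive and negative parts of $x-y$.

**Definition 1.** A feasible point $[u,y]$ is *non-degenerate* if $\ker\mathcal A\cap\ker\mathbf L(y)=\{0\}$. A feasible point $x$ is *non-degenerate* if $\operatorname{im}\mathcal A^T\cap\ker\mathbf L(x)=\{0\}$. Problem (2) is *non-degenerate* if all its feasible points are. The pair (1), (2) is *regular* if it has strictly complementary solutions that are both non-degenerate.

The space $\ker\mathbf L(y)$ is the orthogonal complement of the tangent space to $\mathcal K$ at $y$. Hence these notions of non-degeneracy agree with those in [1, 3, 4]. The first part of the next statement is standard; we include its short proof.

**Proposition 1.** *Let $x$ and $[u,y]$ be strictly complementary solutions.*

*(a) The point $[u,y]$ is non-degenerate if and only if $x$ is the only solution of (1). The point $x$ is non-degenerate if and only if $[u,y]$ is the only solution of (2).*

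*(b) If both are non-degenerate, they extend to solutions that depend analytically on the right-hand side near $b$. Let $\dot u$ be the derivative of $u$ in a direction $\beta$. If $\langle\beta,\dot u\rangle=0$, then $u$ remains optimal for $b+t\beta$ when $|t|$ is small.*

*Proof.* (a) Any solution $x'$ of (1) is complementary to $y$, so $x'-x\in\ker\mathcal A\cap\ker\mathbf L(y)$. Conversely, if $\xi$ lies in this intersection, then $x+t\xi$ is a solution for small $|t|$ by (3). The second assertion is proved in the same way.

(b) The linearized optimality conditions are

$$\mathcal A\dot x=\beta,\qquad \mathcal A^T\dot u+\dot y=0,\qquad \mathbf L(y)\dot x+\mathbf L(x)\dot y=0.$$

They give $\langle\beta,\dot u\rangle=-\langle\dot x,\dot y\rangle$. In a common orthonormal eigenbasis of $\mathbf L(x)$ and $\mathbf L(y)$, the last equation reads $\eta_i\dot x_i+\xi_i\dot y_i=0$, where $\xi_i,\eta_i\ge0$ and $\xi_i+\eta_i>0$. Hence $\dot x_i\dot y_i\le0$ for each $i$. If $\langle\beta,\dot u\rangle=0$, all these products vanish, and therefore

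$$\mathbf L(y)\dot x=\mathbf L(x)\dot y=0.\tag{4}$$

For $\beta=0$, non-degeneracy now gives $\dot x=\dot y=0$ and $\dot u=0$. So the analytic implicit function theorem applies, and by (3) the points it produces lie in $\mathcal K$. Finally, if $\langle\beta,\dot u\rangle=0$, then (3) and (4) show that $x+t\dot x$ and $[u,y]$ are complementary solutions for $b+t\beta$ when $|t|$ is small. □

## 3 The Second-Order Cone Model of a Semidefinite Program

In this section problems (1) and (2) are posed over $\mathbb S^n_+$, and their matrices are written in capital letters.

Let $Z\in\mathbb S^n$ be nonsingular, with $k\ge1$ positive and $l\ge1$ negative eigenvalues. It will serve as an approximation to $X_*-Y_*$. We work in an orthonormal eigenbasis of $Z$. There $Z$ has diagonal blocks $D_1$ and $-D_2$, with $D_1,D_2$ positive definite of orders $k,l$. All matrices are partitioned accordingly. Put $\bar k=k(k+1)/2$ and $\bar l=l(l+1)/2$.

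Take a $k\times(k+1)$ matrix $F=[f_0,\dots,f_k]$ whose rows are orthonormal and orthogonal to the vector of ones. Then $\|f_\alpha\|<1$, and $\langle f_\alpha,f_\beta\rangle=-1/(k+1)$ for $\alpha\ne\beta$. For every $B\in\mathbb S^k$ the matrix $F^TBF$ has zero row sums, which gives

$$B=-\sum_{\alpha<\beta}(f_\alpha^TBf_\beta)\,(f_\alpha-f_\beta)(f_\alpha-f_\beta)^T.\tag{5}$$

Denote the vectors $D_1^{1/2}(f_\alpha-f_\beta)$, $\alpha<\beta$, by $a_1,\dots,a_{\bar k}$. By (5), the matrices $a_ia_i^T$ form a basis of $\mathbb S^k$. Construct $g_1,\dots,g_{\bar l}\in\mathbb R^l$ from $D_2$ in the same way.

For $\Lambda\in\mathbb S^k$, $\Gamma\in\mathbb S^l$ and a $k\times l$ matrix $W$, set

$$\mathbf X(\Lambda,W)=\begin{bmatrix}I_k\\W^T\end{bmatrix}\Lambda\begin{bmatrix}I_k&W\end{bmatrix},\qquad 
\mathbf Y(\Gamma,W)=\begin{bmatrix}-W\\I_l\end{bmatrix}\Gamma\begin{bmatrix}-W^T&I_l\end{bmatrix}.$$

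**Lemma 1.** *Let $X,Y\in\mathbb S^n_+$ be nonzero and strictly complementary, and let*

$$\|Z-(X-Y)\|_F<\frac{\lambda_{\min}(X+Y)}{n+1}.\tag{6}$$

*Then $Z$ is nonsingular, $k=\operatorname{rank}X$ and $l=\operatorname{rank}Y$. Moreover, $X=\mathbf X(\Lambda,W)$ and $Y=\mathbf Y(\Gamma,W)$ for some $W$, where*

$$\Lambda=\sum_i\lambda_ia_ia_i^T,\qquad \Gamma=\sum_j\mu_jg_jg_j^T\tag{7}$$

*and all $\lambda_i,\mu_j$ are positive.*

*Proof.* Let $\delta$ be the left side of (6), and let $\rho=\lambda_{\min}(X+Y)$. The eigenvalues of $X-Y$ have moduli at least $\rho$. Hence $Z$ has the same inertia, and its eigenvalues have moduli at least $\rho-\delta>n\delta$.

The projection onto $\mathbb S^n_+$ is non-expansive, so $\|X_{11}-D_1\|_F\le\delta$. Thus $B=D_1^{-1/2}X_{11}D_1^{-1/2}$ satisfies $\|B-I_k\|_F<1/n\le1/(k+1)$. All coefficients of $B$ in the expansion (5) are therefore positive. This proves the claim for $\Lambda=X_{11}$, and $\Gamma=Y_{22}$ is treated likewise.

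Since $X$ has rank $k$, it equals $\mathbf X(\Lambda,W)$ with $W=\Lambda^{-1}X_{12}$. The range of $Y$ lies in $\ker X$, so $Y=\mathbf Y(\Gamma,W)$. □

Let $\mathcal L$ be the linear space of families $x=(x_{ij})$, $1\le i\le\bar k$, $1\le j\le\bar l$, of the form

$$x_{ij}=\begin{bmatrix}\lambda_i&s_{ij}\\s_{ij}&t_{ij}\end{bmatrix},$$

for which there is $X\in\mathbb S^n$ such that

$$X_{11}=\sum_i\lambda_ia_ia_i^T,\qquad X_{12}g_j=\sum_is_{ij}a_i,\qquad g_j^TX_{22}g_j=\sum_it_{ij}\quad\text{for all }j.$$

This $X$ is unique, and we write $X=\Pi x$. The linear map $\Pi:\mathcal L\to\mathbb S^n$ is onto. Both $\mathcal L$ and $\Pi$ depend only on $Z$, and not on the problem data. Consider the SOCP problem

$$\min\ \langle C,\Pi x\rangle,\qquad \mathcal A\Pi x=b,\quad x\in\mathcal L,\quad x_{ij}\in\mathbb S^2_+.\tag{8}$$

It has the form (1) once $\mathcal L$ is described by independent equations. Its dual maximizes $\langle b,u\rangle$ over $u\in\mathbb R^m$ and $y_{ij}\in\mathbb S^2_+$ subject to

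$$\langle y,x\rangle=\langle C-\mathcal A^Tu,\Pi x\rangle\quad\text{for all }x\in\mathcal L.\tag{9}$$

The multipliers of the equations of $\mathcal L$ are determined by $u$ and $y$, and we omit them.

**Theorem 1.** *Let the SDP problems (1), (2) have strictly complementary solutions $X_*\ne0$ and $[u_*,Y_*]$ with $Y_*\neq 0$. Let $Z$ satisfy (6) for this pair. Then (8) and its dual have strictly complementary solutions and the same optimal value as the SDP problems. For every solution $x$ of (8), the matrix $\Pi x$ solves (1). For every solution $[u,y]$ of its dual, the vector $u$ solves (2). If the SDP pair is regular, so is the SOCP pair.*

*Proof.* Take $W$ and the positive vectors $\lambda^*,\mu^*$ from Lemma 1, and put $w_{ij}=a_i^TWg_j$. For arbitrary $\lambda,\mu$ define $\Lambda,\Gamma$ by (7), and set

$$x_{ij}(\lambda)=\lambda_i[1;w_{ij}][1;w_{ij}]^T,\qquad y_{ij}(\mu)=\mu_j[-w_{ij};1][-w_{ij};1]^T.$$

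We have $\Lambda Wg_j=\sum_i\lambda_iw_{ij}a_i$ and $g_j^TW^T\Lambda Wg_j=\sum_i\lambda_iw_{ij}^2$. Hence

$$x(\lambda)\in\mathcal L,\qquad \Pi x(\lambda)=\mathbf X(\Lambda,W).\tag{10}$$

For every $x\in\mathcal L$, with entries $\lambda_i,s_{ij},t_{ij}$,

$$\begin{aligned}\langle y(\mu),x\rangle&=\sum_{i,j}\mu_j\big(w_{ij}^2\lambda_i-2w_{ij}s_{ij}+t_{ij}\big)\\&=\sum_j\mu_j[-Wg_j;g_j]^T(\Pi x)[-Wg_j;g_j]=\langle\mathbf Y(\Gamma,W),\Pi x\rangle.\end{aligned}\tag{11}$$

Thus $x(\lambda^*)$ and $[u_*,y(\mu^*)]$ are feasible. In each block they are orthogonal matrices of rank one. So they are strictly complementary solutions, with value $\langle C,X_*\rangle$.

Any solution $x$ of (8) is complementary to $y(\mu^*)$. Hence $x=x(\lambda)$ with $\lambda\ge0$. By (10), $\Pi x$ is positive semidefinite, and so it solves (1).

Any dual solution $[u,y]$ is complementary to $x(\lambda^*)$. Hence $y_{ij}=\mu_{ij}[-w_{ij};1][-w_{ij};1]^T$ with $\mu_{ij}\ge0$. For $i\neq i'$, the family whose only nonzero entries are $t_{ij}=1$ and $t_{i'j}=-1$ lies in $\ker\Pi$. Substituting it into (9) gives $\mu_{ij}=\mu_{i'j}$. Thus $y=y(\mu)$ with $\mu\ge0$. Since $\Pi$ is onto, (9) and (11) give $C-\mathcal A^Tu=\mathbf Y(\Gamma,W)\in\mathbb S^n_+$. So $u$ solves (2).

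If the SDP pair is regular, its solutions are unique. Then $\lambda=\lambda^*$, $\mu=\mu^*$ and $u=u_*$ above. The SOCP solutions are therefore unique, and Proposition 1(a) applies. □

*Remark 1.* Suppose that the iterates $X_t,Y_t$ of some method converge to a nonzero strictly complementary pair of solutions. Then $Z=X_t-Y_t$ satisfies (6) after finitely many steps. From that moment one SOCP problem yields exact solutions of the SDP pair, even a degenerate one. Success can be recognized by checking that $\Pi x$ and $C-\mathcal A^Tu$ are positive semidefinite and complementary.

We now show that neither the assumption nor the number of cones can be improved.

**Definition 2.** Let $\mathcal K$ be a product of $r$ Lorentz cones of arbitrary dimensions, $\mathcal L$ an affine subspace, and $\Pi$ a linear map into $\mathbb S^n$. The set $Q=\Pi(\mathcal L\cap\mathcal K)$ is a *model with $r$ cones* at a complementary pair $X_0,Y_0\in\mathbb S^n_+$ if, for every complementary pair $X,Y\in\mathbb S^n_+$ sufficiently close to it, $X$ belongs to $Q$ and minimizes $\langle Y,\cdot\rangle$ over $Q$.

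In other words, all nearby solution pairs remain optimal when $\mathbb S^n_+$ is replaced by $Q$.

**Theorem 2.** *Let $X_0,Y_0\in\mathbb S^n_+$ be complementary, with ranks $k,l\ge1$. If $k+l=n$, the least number of cones in a model at this pair is $k(k+1)l(l+1)/4$. If $k+l<n$, no model exists.*

*Proof.* 1) Let $k+l=n$. By Lemma 1, (10) and (11), the construction above with $Z=X_0-Y_0$ is a model with $\bar k\bar l$ cones.

Now take any model with $r$ cones. Replace $\mathcal K$ by its smallest face containing $\mathcal L\cap\mathcal K$, and the ambient space by the span of this face. The number of cones does not grow, and Slater's condition now holds.

For $\Lambda,\Gamma,W$ near the values corresponding to $X_0,Y_0$, choose $x(\Lambda,W)\in\mathcal L\cap\mathcal K$ with image $\mathbf X(\Lambda,W)$. The minimum of $\langle\mathbf Y(\Gamma,W),\cdot\rangle$ over $Q$ is zero. So by conic duality we can choose $y(\Gamma,W)\in\mathcal K$ such that $\langle y(\Gamma,W),x\rangle=\langle\mathbf Y(\Gamma,W),\Pi x\rangle$ on $\mathcal L$. Consequently

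$$\langle x(\Lambda,W+t\Delta),y(\Gamma,W)\rangle=t^2\operatorname{tr}(\Lambda\Delta\Gamma\Delta^T).\tag{12}$$

Both choices can be made semialgebraic, and semialgebraic maps are smooth outside a nowhere dense set [16]. Hence there is an open box of triples $(\Lambda,\Gamma,W)$ on which $x$ and $y$ are smooth, and each of their blocks vanishes either everywhere or nowhere.

Consider a block in which neither vanishes. By (12) with $t=0$, we have $x_i=\alpha_i[1;\theta_i]$ and $y_i=\beta_i[1;-\theta_i]$ with $\|\theta_i\|=1$. The vector $\theta_i$ depends neither on $\Gamma$ nor on $\Lambda$, so it is a function of $W$ alone. This block contributes $\frac12\alpha_i\beta_i\|\theta_i(W+t\Delta)-\theta_i(W)\|^2$ to (12). Dividing by $t^2$ and letting $t\to0$, we obtain

$$\operatorname{tr}(\Lambda\Delta\Gamma\Delta^T)=\frac12\sum_i\alpha_i(\Lambda,W)\,\beta_i(\Gamma,W)\,\|\theta_i'(W)\Delta\|^2.$$

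Fix $W$. The right side lies in the span of at most $r$ fixed quadratic forms in $\Delta$. The forms on the left have matrices $\Gamma\otimes\Lambda$, and these span a space of dimension $\bar k\bar l$. Thus $r\ge\bar k\bar l$.

2) Let $k+l<n$. Take orthonormal vectors $e_1,e_2,e_3$ with $X_0e_1=\xi e_1$, $X_0e_2=Y_0e_2=0$ and $Y_0e_3=\eta e_3$, where $\xi,\eta>0$. Put

$$p_t=e_1+te_2+t^2e_3,\qquad q_{st}=st\,e_1-(s+t)e_2+e_3,$$

$$X_t=X_0+\xi(p_tp_t^T-e_1e_1^T),\qquad Y_{st}=Y_0+\eta(q_{st}q_{st}^T-e_3e_3^T).$$

These matrices are positive semidefinite, and $\langle X_\tau,Y_{st}\rangle=\xi\eta(\tau-s)^2(\tau-t)^2$. Suppose that a model exists. Then for small $s,t$ we have $X_t=\Pi x(t)$ with $x(t)\in\mathcal L\cap\mathcal K$, and $\langle Y_{st},\cdot\rangle\ge0$ on $Q$.

Pass to an infinite set of parameters on which, in each block, the vectors $x_i(t)$ are all zero, or all nonzero and proportional, or pairwise non-proportional. In the last case the sum of any two of them is interior to the Lorentz cone. For three distinct parameters $s,t,\tau$ of this set and small $\varepsilon>0$, it follows that

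$$\frac{x(s)+x(t)-\varepsilon x(\tau)}{2-\varepsilon}\in\mathcal L\cap\mathcal K.$$

The image of this point has a negative scalar product with $Y_{st}$, a contradiction. □

## 4 Construction of Non-degenerate Problems

Let $M\subset\mathbb R^d$ be a connected Nash manifold, let $N\subset M$ be compact, and let $\Sigma$ be a compact set of pairs $\sigma=(q,v)\in N\times\mathbb R^d$. We assume that, for each $(q,v)\in\Sigma$,

- $q$ is a critical point of $\langle v,\cdot\rangle$ on $M$ with negative definite Hessian;
- $\langle v,q-p\rangle>0$ for all $p\in N\setminus\{q\}$.

Two cases will be needed.

**(G)** $M=N$ is the boundary of a convex body with the origin in its interior. The set $\Sigma$ consists of all pairs in which $v$ is the outer normal at $q$, scaled so that $\langle v,q\rangle=1$.

**(L)** $\Sigma=\{(q(v),v):\|v-v_0\|\le\varepsilon_0\}$, where $0<\varepsilon_0<\|v_0\|$, the map $q(\cdot)$ is continuous, and $N$ is a neighbourhood of $q(v_0)$ in $M$. In this case we allow $N$ and $\varepsilon_0$ to be decreased.

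In both cases the vectors $v$ span $\mathbb R^d$.

**Lemma 2.** *Let $T$ be a compact metric space, and let $\mathcal O\not\ni0$ be an open convex cone in a finite-dimensional space $E$. Let $F:T\to\mathcal O$ be a map whose coordinates lie in a subspace $\mathcal V\subset C(T)$. Then $F=\sum_i\theta_ie_i$, where finitely many vectors $e_i\in\mathcal O$ span $E$, and the functions $\theta_i\in\mathcal V$ are positive at a prescribed point. If $\mathcal V$ is dense in $C(T)$, they can be taken positive on all of $T$.*

*Proof.* Every point of $\mathcal O$ is a combination, with positive coefficients, of a basis of $E$ contained in $\mathcal O$. This gives the first assertion.

For the second, cover $F(T)$ by finitely many open cones generated by such bases, and let $e_i$ be all their generators. For small $\varepsilon>0$, these cones also cover $F(T)-\varepsilon\sum_ie_i$. A partition of unity gives continuous functions $\theta_i\ge\varepsilon$ with $F=\sum_i\theta_ie_i$. Approximate them uniformly by functions from $\mathcal V$. The resulting error in $F$ is small and has coordinates in $\mathcal V$. Expand it in a fixed basis chosen among the $e_i$, and add the coefficients to the approximations. □

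**Lemma 3.** *In case (G), and in case (L) after decreasing $N$ and $\varepsilon_0$, there exist a continuous vector function $\mathbf w$ on $N$, finitely many positive continuous functions $\varphi_i$ on $N$ and $\psi_j$ on $\Sigma$, and Euclidean norms $\|\cdot\|_{ij}$ such that*

$$\langle v,q-p\rangle=\sum_{i,j}\varphi_i(p)\,\psi_j(\sigma)\,\|\mathbf w(p)-\mathbf w(q)\|_{ij}^2\tag{13}$$

*for all $p\in N$ and $\sigma=(q,v)\in\Sigma$. Moreover:*

*(i) the $\varphi_i$ span exactly the space of affine functions of $\mathbf w$;*

*(ii) the $\psi_j$ span the same space as the products $v^a\varphi_i(q)$, where $v^1,\dots,v^d$ are the coordinates of $v$.*

*Proof.* 1) *Algebraic coordinates.* By the Artin–Mazur theorem [16, Theorem 8.4.4], there is an analytic embedding $w:M\to\mathbb R^s$ onto an open subset of a nonsingular algebraic set, such that the first $d$ components of $w(p)$ are the coordinates of $p$. Thus finitely many polynomials $f_t$ vanish on $w(M)$, and their gradients span the normal space at each of its points.

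For $(q,v)\in\Sigma$, the vector $\bar v=[v;0]$ is normal to $w(M)$ at $w(q)$. Let $J$ be the Jacobian matrix of the $f_t$. On $w(M)$, the characteristic polynomial of $J^TJ$ has the form $z^{\dim M}(\chi_0-z\chi_1(z))$. Its coefficients are polynomial in $w$, and $\chi_0\ne0$. The operator $\chi_0I_s-J^TJ\chi_1(J^TJ)$ annihilates the normal space, so $\bar v=J^TJ\chi_1(J^TJ)\bar v/\chi_0$. Adjoin $1/\chi_0$ to $w$ as a new component, and add its defining equation to the $f_t$. All the stated properties of $w$ persist, and we keep the same notation.

Let $\mathcal P_\nu$ be the space of functions on $N$ that are polynomials in $w$ of degree at most $\nu$. Let $\mathcal Q_\nu$ be the space of functions on $\Sigma$ spanned by the products $v^a\varphi(q)$ with $\varphi\in\mathcal P_\nu$. Write $\mathcal P$ and $\mathcal Q$ for the unions over $\nu$. We have shown that

$$\bar v=\sum_t\lambda_t(\sigma)\nabla f_t(w(q)),\qquad\lambda_t\in\mathcal Q.$$

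The space $\mathcal Q_1$ contains a positive function $\psi_0$, namely $\langle v,q\rangle$ in case (G) and $\langle v,v_0\rangle$ in case (L).

2) *A positive definite form.* Put $\Delta=w(p)-w(q)$. Taylor's formula gives symmetric matrices $F_t$, polynomial in $w(p)$ and $w(q)$, such that

$$0=f_t(w(p))-f_t(w(q))=\langle n_t,\Delta\rangle,\qquad n_t=\nabla f_t(w(q))+F_t\Delta.$$

Therefore $\langle v,q-p\rangle=\Delta^TH\Delta$ for

$$H=\sum_t\lambda_tF_t+\rho_1\psi_0\sum_tn_tn_t^T+\rho_2\psi_0\big(\|\Delta\|^2I_s-\Delta\Delta^T\big),$$

whatever the numbers $\rho_1,\rho_2\ge0$ are.

We use the following consequence of compactness. If $A$ and $B$ are continuous symmetric matrix functions on a compact set, $B$ is positive semidefinite, and $A$ is positive definite on $\ker B$, then $A+\rho B$ is positive definite everywhere for large $\rho$.

At $p=q$, the kernel of $\sum_tn_tn_t^T$ is the tangent space to $w(M)$. On this space $\sum_t\lambda_tF_t$ is positive definite, by the assumption on the Hessian. So we can choose $\rho_1$ such that the sum of the first two terms is positive definite on an open neighbourhood of $\{p=q\}$ in $N\times\Sigma$. Outside this neighbourhood, the kernel of $\|\Delta\|^2I_s-\Delta\Delta^T$ is spanned by $\Delta$, and $\Delta^TH\Delta>0$. Hence, for large $\rho_2$, the matrix $H$ is positive definite on all of $N\times\Sigma$.

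3) *Separation of variables.* For large $\nu$, the map $p\mapsto H(p,\cdot)$ takes values in the finite-dimensional space of symmetric matrices with entries in $\mathcal Q_\nu$. Its coordinates lie in $\mathcal P$. Apply Lemma 2, taking for $\mathcal O$ the cone of matrices that are positive definite on $\Sigma$. Then apply Lemma 2 with $\mathcal V=\mathcal Q$ to each of the resulting matrix functions on $\Sigma$. We obtain a finite sum

$$H(p,\sigma)=\sum_\alpha\tilde\varphi_\alpha(p)\,\tilde\psi_\alpha(\sigma)\,\tilde H_\alpha,$$

with constant positive definite $\tilde H_\alpha$ and with $\tilde\varphi_\alpha\in\mathcal P$, $\tilde\psi_\alpha\in\mathcal Q$.

In case (L) we make these functions positive at the points corresponding to $v_0$, and then decrease $N$ and $\varepsilon_0$. In case (G) the set $\Sigma$ is identified with $N$, and $\mathcal Q\supset\mathcal P$ because $\langle v,q\rangle=1$. Both spaces are then dense by the Stone–Weierstrass theorem. So in either case all the functions can be taken positive everywhere.

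Fix $\nu\ge2$ such that they lie in $\mathcal P_\nu$ and $\mathcal Q_\nu$. By Lemma 2 with a finite set $T$, there are positive functions $\varphi_i$ spanning $\mathcal P_\nu$ such that $1$ and each $\tilde\varphi_\alpha$ are combinations of all the $\varphi_i$ with positive coefficients. Choose positive $\psi_j$, $j\geq 1$, spanning $\mathcal Q_\nu$ in the same way for $\psi_0$ and the $\tilde\psi_\alpha$. Then

$$H=\sum_{i,j}\varphi_i(p)\psi_j(\sigma)H_{ij},\qquad\psi_0(\sigma)=\sum_{i,j}\gamma_{ij}\varphi_i(p)\psi_j(\sigma),$$

where every $H_{ij}$ is positive definite and every $\gamma_{ij}$ is positive.

4) *The span conditions.* Let $\mathbf w=[w;w_+]$ be the vector of all monomials in $w$ of degrees $1,\dots,\nu$. Then (i) and (ii) hold. It remains to include $w_+$ in the norms without changing the functions $\varphi_i,\psi_j$.

We have $\Delta_+:=w_+(p)-w_+(q)=G\Delta$, where $G$ is polynomial in $w(p),w(q)$ of degree less than $\nu$. Since $\psi_0\in\mathcal Q_1$, there are constant matrices $G_{ij}$ with $\psi_0G=\sum_{i,j}\varphi_i(p)\psi_j(\sigma)G_{ij}$. Add to $\Delta^TH\Delta$ the zero term $2\varepsilon\psi_0\Delta_+^T(\Delta_+-G\Delta)$. This gives (13) with the quadratic forms whose matrices are

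$$\begin{bmatrix}H_{ij}&-\varepsilon G_{ij}^T\\-\varepsilon G_{ij}&2\varepsilon\gamma_{ij}I\end{bmatrix}.$$

Their Schur complements are $H_{ij}-\varepsilon G_{ij}^TG_{ij}/(2\gamma_{ij})$. Hence they are positive definite for small $\varepsilon>0$. □

Given problem (2) and an affine map $\pi(u)=Pu+z_0$ into $\mathbb R^d$, we say that the *objective is $v$* when $b=P^Tv$. Thus $\langle v,\pi(u)\rangle$ is maximized over $\mathcal F$.

**Lemma 4.** *Under the conclusions of Lemma 3, there are a non-degenerate SOCP problem (2) and an affine map $\pi$ such that $N\subset\pi(\mathcal F)$ and the following holds. For each $(q,v)\in\Sigma$, the pair (1), (2) with objective $v$ is regular, and $\pi$ maps its dual solution to $q$.*

*Proof.* 1) *The problem.* Consider families $u=(\alpha_{ij},\zeta_{ij},\tau_{ij})$, where $\alpha_{ij},\tau_{ij}$ are numbers and $\zeta_{ij}$ has the dimension of $\mathbf w$. For $p\in N$, let $u(p)$ be the family with blocks

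$$\varphi_i(p)\big(1,\ \mathbf w(p),\ \|\mathbf w(p)\|_{ij}^2\big).$$

For a vector $a$, introduce the linear functionals

$$\ell^a_{ij}(u)=\tau_{ij}-2\langle a,\zeta_{ij}\rangle_{ij}+\|a\|^2_{ij}\alpha_{ij},\qquad \ell_\sigma=\sum_{i,j}\psi_j(\sigma)\,\ell_{ij}^{\mathbf w(q)}.$$

Let $\mathcal U$ be the affine space of those $u$ for which some $z\in\mathbb R^d$ satisfies

$$\ell_\sigma(u)=\langle v,q-z\rangle\quad\text{for all }\sigma=(q,v)\in\Sigma.\tag{14}$$

The vectors $v$ span $\mathbb R^d$, so $z=\pi(u)$ is unique and affine in $u$. By (13), $u(p)\in\mathcal U$ and $\pi(u(p))=p$.

Let $\mathcal U_0$ be the affine hull of all the $u(p)$. Choose an affine vector function $e$ on $\mathcal U$ that vanishes exactly on $\mathcal U_0$. For parameters $\kappa_{ij}>0$ and $0<\delta_{ij}<\min_N\varphi_i$, define $\mathcal F\subset\mathcal U$ by

$$\alpha_{ij}\ge\delta_{ij},\qquad \Phi_{ij}(u):=\tau_{ij}-\frac{\|\zeta_{ij}\|_{ij}^2+\kappa_{ij}\|e(u)\|^2}{\alpha_{ij}}\ge0.\tag{15}$$

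The second condition places $(\alpha_{ij},\zeta_{ij},\sqrt{\kappa_{ij}}\,e(u),\tau_{ij})$ in a rotated Lorentz cone. After linear changes of variables in the blocks and a choice of affine coordinates in $\mathcal U$, the constraints take the form (2). The slack vector determines $u$, so $\mathcal A$ is onto. All points $u(p)$ are feasible.

2) *Strictly complementary solutions.* Fix $\sigma=(q,v)$ and put $a=\mathbf w(q)$. The functional $\psi_j(\sigma)\ell^a_{ij}$ is nonzero and nonnegative on the corresponding rotated cone. Hence it is represented by a nonzero vector of the Lorentz cone. Together with zeros for the constraints $\alpha_{ij}\ge\delta_{ij}$, these vectors form a point $x\in\mathcal K$.

By (14), $\langle x,c-\mathcal A^Tu\rangle=\langle v,q-\pi(u)\rangle$ identically in $u$. Thus $\mathcal Ax=b$, and $x$ is complementary to the slack at $u(q)$. Both vectors are nonzero in every rotated cone, and the scalar slacks are positive. So the solutions are strictly complementary.

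3) *Uniqueness of the dual solution.* On $\mathcal F$ we have

$$\ell^a_{ij}(u)=\Phi_{ij}(u)+\frac{\|\zeta_{ij}-\alpha_{ij}a\|_{ij}^2+\kappa_{ij}\|e(u)\|^2}{\alpha_{ij}}.$$

If $u$ is optimal, all these values vanish. Hence $u\in\mathcal U_0$, and its blocks are $\alpha_{ij}(1,a,\|a\|_{ij}^2)$.

Write $u=\int u(p)\,d\mu(p)$, where $\mu$ is a finitely supported signed measure of total mass one. Then $\alpha_{ij}=\int\varphi_i\,d\mu$ and $\int\varphi_i(\mathbf w-a)\,d\mu=0$. By (i), the constant $1$ is a combination of the $\varphi_i$, so $\int\mathbf w\,d\mu=a$. Again by (i), each $\varphi_i$ is affine in $\mathbf w$, so $\alpha_{ij}=\varphi_i(q)$. Thus $u=u(q)$. By Proposition 1(a), the point $x$ is non-degenerate.

4) *Non-degeneracy of all feasible points.* No feasible slack lies at the apex of a rotated cone. Therefore a feasible point is non-degenerate exactly when the differentials on $\mathcal U$ of its active constraints in (15) are linearly independent.

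We first show that all the $d\Phi_{ij}$ are independent at each $u\in\mathcal U_0$ with positive $\alpha_{ij}$. At such a point $a_i=\zeta_{ij}/\alpha_{ij}$ does not depend on $j$, and $d\Phi_{ij}=\ell^{a_i}_{ij}$. Suppose that $\sum_{i,j}\theta_{ij}\ell^{a_i}_{ij}$ vanishes on the direction space of $\mathcal U$. As a functional of $(u,z)$, it is then a combination of the linear parts of equations (14). So there is a finitely supported signed measure $\mu'$ on $\Sigma$ with

$$\int v\,d\mu'=0,\qquad\int\ell_\sigma\,d\mu'=\sum_{i,j}\theta_{ij}\ell^{a_i}_{ij}.$$

Comparing the coefficients of $\tau_{ij}$ and of $\zeta_{1j}$ gives

$$\theta_{ij}=\int\psi_j\,d\mu',\qquad\int\psi_j(\sigma)\big(\mathbf w(q)-a_1\big)\,d\mu'=0.$$

By (i) and (ii), each coordinate $v^t$ is a combination of the $\psi_j$. Hence $\int v^t\mathbf w(q)\,d\mu'=a_1\int v^t\,d\mu'=0$. By the same conditions, each $\psi_j$ is a combination of the $v^t$ and the components of $v^t\mathbf w(q)$. Thus all $\theta_{ij}$ vanish.

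Now consider the smooth map

$$(u,\kappa,\delta)\longmapsto(\Phi_{ij},\ \alpha_{ij}-\delta_{ij})_{i,j},$$

defined for $u\in\mathcal U$ with positive $\alpha_{ij}$. It is a submersion. Indeed, the first group of components has a surjective derivative in $u$ where $e(u)=0$, and in $\kappa$ where $e(u)\ne0$. The parameters $\delta$ control the second group and do not affect the first.

By the parametric transversality theorem [17, Chap. 2], for almost all $(\kappa,\delta)$ the resulting map of $u$ is transversal to every coordinate subspace. For such parameters, the active differentials are independent at every feasible point. Together with steps 2 and 3, this proves the lemma. □

## 5 Local and Global Representations

For a nonempty compact convex set $S\subset\mathbb R^d$, let $h(v)=\max_{z\in S}\langle v,z\rangle$. Where $h$ is differentiable, $\nabla h(v)$ is the only maximizer.

**Theorem 3.** *Let $S$ be a nonempty compact convex semialgebraic set. Let $h$ be analytic, with Hessian of constant rank, near $v_0\ne0$. This holds for all $v_0$ outside a closed semialgebraic set of dimension less than $d$. Then there are a non-degenerate SOCP problem (2), an affine map $\pi$ and a neighbourhood $V$ of $v_0$ with the following property. For every objective $v\in V$, the pair (1), (2) is regular, and $\pi$ maps its dual solution to the maximizer of $\langle v,\cdot\rangle$ over $S$.*

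*Proof.* The function $h$ is semialgebraic, so it is analytic outside a closed semialgebraic set of smaller dimension [16]. On each connected component of the complement, the rank of the Hessian is constant outside a nowhere dense semialgebraic subset. This proves the assertion about $v_0$; compare the generic optimality conditions in [18].

Let $T$ be the range of $\nabla^2h(v_0)$. The map $t\mapsto\nabla h(v_0+t)$ embeds a small open ball of $T$ onto a connected Nash manifold $M\subset S$. By the constant rank theorem, $q(v)=\nabla h(v)$ lies in $M$ for all $v$ near $v_0$. Euler's identity gives

$$\begin{aligned}\langle v_0,\nabla h(v_0+t)\rangle&=h(v_0+t)-\langle t,\nabla h(v_0+t)\rangle\\&=h(v_0)-\tfrac12\,t^T\nabla^2h(v_0)\,t+O(\|t\|^3).\end{aligned}$$

Hence the Hessian of $\langle v_0,\cdot\rangle$ on $M$ is negative definite at $q(v_0)$. By continuity, the same holds for $v$ and $q(v)$ when $v$ is near $v_0$. Since $q(v)$ is the only maximizer over $S$, we are in case (L). It remains to apply Lemmas 3 and 4. □

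**Theorem 4.** *For a convex body $S\subset\mathbb R^d$, $d\ge2$, the following statements are equivalent.*

*(a) $S=\pi(\mathcal F)$ for an affine map $\pi$ and a problem (2) over some symmetric cone, and the pair (1), (2) is regular for every objective $v\ne0$.*

*(b) There is such a representation over a product of Lorentz cones, in which problem (2) is moreover non-degenerate.*

*(c) The boundary of $S$ is a Nash hypersurface with everywhere positive Gaussian curvature.*

*Proof.* Clearly (b) implies (a).

Assume (c), and move the origin into the interior of $S$. Then $M=N=\partial S$ satisfies the assumptions of case (G). Take the problem given by Lemmas 3 and 4. The convex set $\pi(\mathcal F)$ contains $\partial S$ and lies in every supporting half-space of $S$. So it equals $S$. Every $v\ne0$ is a positive multiple of a normal occurring in $\Sigma$, and positive scaling of $b$ preserves regularity. This proves (b).

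Assume (a). Then $S$ is semialgebraic. By Proposition 1(b), the function $h(v)=\langle v,\pi(u(v))\rangle$ is analytic on $\mathbb R^d\setminus\{0\}$, where $u(v)$ is the dual solution. Also $\nabla h(v)=\pi(u(v))$.

Suppose that $\xi^T\nabla^2h(v)\xi=0$ for some $v\neq 0$ and $\xi\notin\mathbb Rv$. This means that $\langle\beta,\dot u\rangle=0$ for $\beta=P^T\xi$. By Proposition 1(b), the function $t\mapsto h(v+t\xi)$ is affine near zero. The line $v+t\xi$ misses the origin, so this function is analytic on $\mathbb R$ and therefore affine everywhere. Dividing by $|t|$ and letting $t\to\pm\infty$, we get $h(\xi)+h(-\xi)=0$. This is impossible, because $S$ has interior points.

Thus $\nabla^2h(v)$ is positive definite on $v^\perp$, and $\nabla h$ is an analytic immersion of the unit sphere onto $\partial S$. It is also injective. Indeed, two distinct unit normals at one point cannot be opposite, and $\nabla h$ would be constant on the shorter arc joining them. Hence $\partial S$ is a Nash hypersurface whose Gauss map is a diffeomorphism. Its Gaussian curvature is therefore nonzero, and by convexity positive. This proves (c). □

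*Remark 2.* The body $z_1^4+z_2^4\le1$ has an elementary second-order cone representation, but its curvature vanishes at four points. By Theorem 4, every SOCP or SDP representation of it fails to be regular for some nonzero objective. The body $z_1^4+z_2^4+z_1^2+z_2^2\le1$ satisfies (c). It therefore has a second-order cone representation on which the methods of [3] converge locally at a super-linear rate for every nonzero objective.

## 6 Conclusion

Regular SOCP problems, on which the dual Newton methods are known to converge, describe a much wider class of convex problems than their constraints suggest. Near a nonzero complementary pair, strict complementarity is exactly the condition under which the semidefinite cone can be replaced by Lorentz cones. Linear optimization over any compact convex semialgebraic set is a regular SOCP problem near almost every objective. The bodies with a representation regular for all nonzero objectives are the same for Lorentz cones as for arbitrary symmetric cones.

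The reduction of Theorem 1 is local, and it does not by itself improve the complexity bounds for SDP. Theorems 3 and 4 give no bound on the number of cones. We also leave open which non-smooth bodies have a non-degenerate representation when regularity for all objectives is not required.

## References

1. Alizadeh, F., Goldfarb, D.: Second-order cone programming. Math. Program. **95**, 3–51 (2003)
2. Lobo, M.S., Vandenberghe, L., Boyd, S., Lebret, H.: Applications of second-order cone programming. Linear Algebra Appl. **284**, 193–228 (1998)
3. Zhadan, V.: Dual Newton's methods for linear second-order cone programming. In: Mathematical Optimization Theory and Operations Research (MOTOR 2020). Springer, Cham (2020)
4. Alizadeh, F., Haeberly, J.-P.A., Overton, M.L.: Complementarity and nondegeneracy in semidefinite programming. Math. Program. **77**, 111–128 (1997)
5. Fawzi, H.: On representing the positive semidefinite cone using the second-order cone. Math. Program. **175**, 109–118 (2019)
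6. Averkov, G.: Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. SIAM J. Appl. Algebra Geom. **3**, 128–151 (2019)
7. Saunderson, J.: Limitations on the expressive power of convex cones without long chains of faces. SIAM J. Optim. **30**, 1033–1047 (2020)
8. Ahmadi, A.A., Hall, G.: Sum of squares basis pursuit with linear and second order cone programming. Contemp. Math. **685**, 27–53 (2017)
9. Roig-Solvas, B., Sznaier, M.: A globally convergent LP and SOCP-based algorithm for semidefinite programming. Preprint (2022)
10. Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. **2**, 26–44 (2018)
11. Helton, J.W., Nie, J.: Semidefinite representation of convex sets. Math. Program. **122**, 21–64 (2010)
12. Scheiderer, C.: Smooth hyperbolicity cones are second-order cone representable. arXiv:2509.17121 (2025)
13. Kaibel, V., Walter, M.: Simple extensions of polytopes. Math. Program. **154**, 381–406 (2015)
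14. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)
15. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Clarendon Press, Oxford (1994)
16. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
17. Guillemin, V., Pollack, A.: Differential Topology. Prentice-Hall, Englewood Cliffs (1974)
18. Bolte, J., Daniilidis, A., Lewis, A.S.: Generic optimality conditions for semialgebraic convex programs. Math. Oper. Res. **36**, 55–70 (2011)
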